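# A Sharp Backhaul Threshold for Optimal Cooperative Edge Caching in User-Centric Clustered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a user collects coded file segments from its $K$ nearest base stations, caching more distinct files saves backhaul delay but loads weaker radio links. For this problem, Zhang *et al.* proposed a greedy placement and stated a $(1-1/e)$ guarantee on the delay reduction, assuming that $K$ divides the file sizes and that the backhaul delay exceeds an explicit bound. This paper proves, in the same delay model and under the same divisibility assumption, that the greedy placement is exactly optimal once the backhaul delay reaches a strictly smaller threshold. This holds although the objective is not submodular. Under these assumptions, an optimum for $F$ files and cache size $C$ can be found in $O((FK+\log C)\log(FK))$ operations. The threshold is sharp: for every fixed network with rational parameters, $K\ge2$ and a positive backhaul delay below the threshold, the problem is NP-hard and greedy placement is suboptimal on some library. Finally, a fully polynomial-time approximation scheme for the delay reduction is given for arbitrary backhaul delay and file sizes, and it extends to the choice of cluster size.

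**Index Terms**—Edge caching, coded content placement, greedy algorithms, computational complexity.

## 1 Introduction

Dense small-cell networks place several small base stations (SBSs) within reach of each user. If these SBSs hold different coded segments of a file, their caches act as one larger cache, and fewer requests cross the backhaul. The price is that part of each file travels over a longer radio link. Because all links share one frequency band, the placement of one file changes the delivery time of every other file.

Zhang, He, Suto, Yang, Zhao and Shen [1] modeled this interaction and optimized the bandwidth allocation in closed form. To fill a cache of $C$ segments from $F$ files, they used a greedy algorithm of complexity $O(FC)$. Their main result states that it attains a fraction $1-1/e$ of the best delay reduction, provided that the cluster size $K$ divides the file sizes and the backhaul delay satisfies

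$$D_{\rm BH}\ \ge\ 2a\,t_K\,(t_K-t_1). \tag{1}$$

Here $a$ is the mean file length divided by the bandwidth, and $1/t_k^2$ is the spectrum efficiency of the $k$th nearest SBS.

This paper determines when that placement problem can be solved exactly. For $K\ge 2$, the answer is governed by the threshold

$$D_K^*=2a\,\bar t\,(t_K-t_1),\qquad \bar t=\frac1K\sum_{k=1}^K t_k, \tag{2}$$

which is strictly below the bound in (1). The contributions, all within the delay model of [1], are the following.

1. If $D_{\rm BH}\ge D_K^*$ and $K$ divides the file sizes, the greedy algorithm is exactly optimal for every cache size and every tie-breaking rule (Theorem 1). A new argument is needed even for the ratio $1-1/e$, because the submodularity property used in [1] does not hold (Proposition 1).
2. Under the same assumptions, an optimum can be computed in $O((FK+\log C)\log(FK))$ arithmetic operations. If $D_{\rm BH}\ge D_K^*$ and the file sizes are arbitrary, it can be computed in polynomial time for each fixed $K$ (Theorem 2).
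3. For every fixed network with rational parameters and $0<D_{\rm BH}<D_K^*$, the problem is NP-hard and the greedy algorithm is suboptimal on some library, even when $K$ divides the file sizes (Theorem 3).
4. For arbitrary rational inputs, a fraction $1-\varepsilon$ of the best delay reduction can be attained in time polynomial in the input length and $1/\varepsilon$ (Theorem 4). The same holds when the cluster size is also optimized (Corollary 1).

Section 2 discusses earlier work, and Section 3 states the model. Section 4 examines the structure of the delay, and Section 5 proves the placement results. Section 6 gives numerical examples, and Section 7 concludes.

## 2 Literature Review

The relevant work falls into two groups: coded content placement, and general methods for discrete resource allocation.

In the first group, Shanmugam *et al.* [2] and Bioglio *et al.* [3] formulated the placement of continuously divisible coded files as convex programs. Elias and Błaszczyszyn [4] optimized the hit probability of linearly coded caches by dynamic programming. The closest exact result is due to Xu and Tao [5]. They showed that the traffic offloaded by a file is concave in its number of cached packets, and deduced that a greedy procedure maximizes the total offloaded traffic. Their objective is a sum of per-file terms, whereas shared bandwidth makes the objective of [1] non-separable. We know of no guarantee for the latter beyond the one stated in [1]. That paper also calls the problem NP-hard, but gives no reduction.

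In the second group, greedy allocation is classically optimal for separable concave objectives and certain generalizations [6], [7]. Sorting marginal gains and linearizing with a parameter are standard tools in that area [8]. Greedy selection has ratio $1-1/e$ for monotone submodular objectives [9], and curvature-dependent ratios for sums of monotone submodular and supermodular functions [10]. Approximation schemes are known for half-products [11] and other low-rank quadratic programs [12]. Our scheme uses the state-trimming method that originates in knapsack and multi-objective approximation [13], [14].

Three ingredients are specific to this paper. The first is a reduction of the coupled objective to two complementary counters, on which greedy steps are exact. The second is a hardness construction that works for every rational network below the threshold. The third is a bound on the cancellation between backhaul savings and wireless costs, which makes trimming accurate for the delay reduction.

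## 3 System Model and Formulation

### 3.1 Cooperative Content Caching

File $f\in\{1,\dots,F\}$ has request probability $q_f>0$, with $\sum_f q_f=1$, and is decoded from any $s_f$ coded segments of $L$ bits each. Put $w_f=q_f/s_f$. Every SBS stores $c_f$ segments of file $f$. A user visits its $K$ nearest SBSs in order of distance, and the $k$th supplies $p_{k,f}(c_f)$ segments, where

$$p_{k,f}(c)=\min(kc,s_f)-\min((k-1)c,s_f)\in[0,c].$$

The share of traffic served at rank $k$ is $\Omega_k=\sum_f w_f\,p_{k,f}(c_f)$. The remaining share $\Omega_0=1-\sum_{k=1}^K\Omega_k$ comes through the backhaul of the nearest SBS.

### 3.2 Wireless Transmission

Let $\tau_1>\dots>\tau_K>0$ be the spectrum efficiencies of the $K$ ranks. Set $t_k=1/\sqrt{\tau_k}$ and $t_0=t_1$. With total bandwidth $W$, let $a=(L/W)\sum_f q_fs_f$. If group $k$ receives a fraction $\phi_k$ of the band, the average delay in [1, Eq. (16)] is

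$$a\sum_{k=0}^K\frac{t_k^2\Omega_k^2}{\phi_k}+D_{\rm BH}\Omega_0 ,$$

where groups with no load are omitted. This expression comes from an approximate stochastic-geometry analysis. We take it as the definition of delay, and all optimality claims refer to it.

By the Cauchy–Schwarz inequality, the best allocation has $\phi_k$ proportional to $t_k\Omega_k$ [1, Proposition 1]. The first term then equals $aX^2$, where $X=\sum_{k=0}^K t_k\Omega_k$.

### 3.3 Problem Formulation

Write $e_k=t_k-t_1$, $A_j=e_1+\dots+e_j$ and $A=A_K$, so that $\bar t=t_1+A/K$. Define

$$H_f(c)=w_f\min(Kc,s_f),\qquad Y_f(c)=w_f\sum_{k=1}^K e_k\,p_{k,f}(c).$$

A placement $\mathbf c$ has hit ratio $H=\sum_f H_f(c_f)$ and excess radio load $Y=\sum_fY_f(c_f)\ge0$, and $X=t_1+Y$. Its delay, and its delay reduction relative to empty caches, are

$$\bar D(\mathbf c)=aX^2+D_{\rm BH}(1-H),\qquad G(\mathbf c)=D_{\rm BH}H-a(X^2-t_1^2).$$

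The placement problem, which is (SP3) in [1], is

$$\text{(P)}\qquad \max\ G(\mathbf c)\quad\text{s.t.}\quad \sum_f c_f\le C,\quad c_f\in\{0,1,\dots,s_f\}.$$

We call $(K,t_1,\dots,t_K,a,D_{\rm BH})$ the *network* and $(q_f,s_f)_f$ the *library*. Any library is compatible with any $a>0$ through the ratio $L/W$. We assume that $D_{\rm BH}>0$ and that $C$ is an integer with $1\le C\le\sum_f s_f$. Except in Corollary 1, we also assume $K\ge2$, which gives $0<A<Ke_K$. In complexity statements, inputs are rational and encoded in binary.

The algorithm of [1], called Greedy below, starts from $\mathbf c=\mathbf 0$ and takes $C$ steps. Each step adds one to a coordinate $c_f<s_f$, chosen to maximize the resulting value of $G$.

## 4 Average Delay Analysis

This section classifies segments by their effect on the delay, and then relates the delay to a family of separable functions.

### 4.1 Classification of Segments

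Let $(f,i)$ denote the $i$th segment of file $f$. Its *increment* is the pair

$$\big(H_f(i)-H_f(i-1),\ Y_f(i)-Y_f(i-1)\big).$$

For any set $S$ of segments, let $(H(S),Y(S))$ be the sum of their increments, and put $X(S)=t_1+Y(S)$. A placement corresponds to the set $\{(f,i):i\le c_f\}$.

**Lemma 1.** *Each segment is of one of three kinds.*

- *A* diversity segment *has $i\le s_f/K$. Its increment is $(Kw_f,Aw_f)$, and we call $w_f$ its weight.*
- *A* proximity segment *has $i-1\ge s_f/K$. Its increment is $(0,-v)$ for some $v>0$, which we call its weight.*
- *A* mixed segment *has $i-1<s_f/K<i$. File $f$ has one if $K\nmid s_f$, and none otherwise.*

*Moreover, $X(S)\le\bar t$ for every set $S$.*

*Proof.* For real $c\in[0,s_f/K]$, every $p_{k,f}(c)$ equals $c$, so $H_f(c)=Kw_fc$ and $Y_f(c)=Aw_fc$. For $1\le j<K$ and $c\in[s_f/(j+1),s_f/j]$,

$$H_f(c)=q_f,\qquad Y_f(c)=w_f\big[A_jc+e_{j+1}(s_f-jc)\big]. \tag{3}$$

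The slope $w_f(A_j-je_{j+1})$ is negative, which proves the classification. The sequence $Y_f(0),\dots,Y_f(s_f)$ is thus unimodal and starts at $0$. Its positive increments sum to its maximum, which is at most $Aq_f/K$. Summing over $f$ gives $Y(S)\le A/K$. ∎

At load $X$, adding a diversity segment of weight $u$ increases $G$ by

$$g_X(u)=KD_{\rm BH}\,u-a\,(2AXu+A^2u^2). \tag{4}$$

**Proposition 1.** *Suppose that, at some placement, the next segment of file $f$ is a proximity segment of weight $v$, and the next segment of file $h$ is a diversity segment. Caching the former raises the marginal gain of the latter by $2aAw_hv>0$.*

*Proof.* Caching the proximity segment replaces $X$ by $X-v$ in (4). ∎

*Remark.* Hence $G$ is in general not submodular, whatever the backhaul delay. The inequality in [1, Proposition 3] is checked there for successive segments of one file, and Proposition 1 shows that it does not extend across files.

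### 4.2 Linearization of the Delay

For real $\theta$, put $\pi_k(\theta)=D_{\rm BH}-2a\theta e_k$ and

$$\Gamma_f^\theta(c)=D_{\rm BH}H_f(c)-2a\theta Y_f(c)=w_f\sum_{k=1}^K\pi_k(\theta)\,p_{k,f}(c).$$

Thus $\pi_k(\theta)$ is the marginal benefit of moving traffic from the backhaul to rank $k$ when $X=\theta$.

**Lemma 2.** *For every placement and every $\theta$,*

$$G(\mathbf c)=\sum_f\Gamma_f^\theta(c_f)+a(\theta-t_1)^2-a(X-\theta)^2. \tag{5}$$

*If $D_{\rm BH}\ge D_K^*$ and $0\le\theta\le\bar t$, each $\Gamma_f^\theta$ is nondecreasing and concave.*

*Proof.* Identity (5) follows by expanding the squares and using $Y=X-t_1$. Under the stated conditions, $\pi_1\ge\dots\ge\pi_K\ge0$. Summation by parts gives

$$\Gamma_f^\theta(c)=w_f\Big[\pi_K\min(Kc,s_f)+\sum_{k=1}^{K-1}(\pi_k-\pi_{k+1})\min(kc,s_f)\Big].$$

This is a nonnegative combination of nondecreasing concave functions. ∎

The concavity statement parallels the per-file concavity in [5]. Here it is needed for a whole interval of values of $\theta$ at once.

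## 5 Content Placement with Optimal Bandwidth Allocation

### 5.1 Reduction to Two Counters

Throughout this subsection, assume $D_{\rm BH}\ge D_K^*$. With $x_+=\max(x,0)$, extend the delay to arbitrary sets of segments by

$$J(S)=a\,X(S)_+^2+D_{\rm BH}\,(1-H(S)).$$

On placements, $J$ equals $\bar D$. The next lemma shows that allowing arbitrary sets does not change the optimum.

**Lemma 3.** *None of the following operations increases $J(S)$:*

*(a) adding a segment;*

*(b) replacing $(f,i)\in S$ by $(f,i')\notin S$ with $i'<i$;*

*(c) replacing a segment of $S$ by one outside $S$ whose increment is $\lambda$ times the original increment, with $\lambda\ge1$.*

*In particular, if $S$ minimizes $J$ among sets of size $C$, then counting its segments in each file gives an optimal solution of (P), with delay $J(S)$.*

*Proof.* Let $S'$ be the new set. The derivative of $x_+^2$ is $2x_+$. By the mean value theorem and Lemma 1, some $\theta\in[0,\bar t]$ satisfies

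$$X(S')_+^2-X(S)_+^2=2\theta\,(X(S')-X(S)).$$

Give segment $(f,i)$ the value $\Gamma_f^\theta(i)-\Gamma_f^\theta(i-1)$. Then $J(S)-J(S')$ is the total value of $S'$ minus that of $S$. By Lemma 2, these values are nonnegative and nonincreasing in $i$. They are also linear in the increment. This proves (a), (b) and (c).

By (a), no feasible placement has delay below the minimum of $J$ over sets of size $C$. Repeated use of (b) turns a minimizer into the placement with the same per-file counts, without increasing $J$. ∎

Fix a set $S_0$ of mixed segments, possibly empty. Let $\psi(n,m)$ be the value of $J$ on the union of $S_0$, the $n$ heaviest diversity segments and the $m$ heaviest proximity segments. By Lemma 3(c), this is the least value of $J$ among sets with mixed part $S_0$ and these two counts.

**Lemma 4.** *Wherever the terms are defined:*

*(a) $\psi(n+1,m)-\psi(n,m)$ is nondecreasing in $n$ and nonincreasing in $m$;*

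*(b) $\psi(n,m+1)-\psi(n,m)$ is nondecreasing in $m$ and nonincreasing in $n$.*

*Proof.* Let $U_n$ and $T_m$ be the total weights of the chosen diversity and proximity segments. Both sequences are increasing and concave. We have $\psi(n,m)=\Phi(U_n,T_m)$, where

$$\Phi(U,T)=a\,(X(S_0)+AU-T)_+^2+D_{\rm BH}\,(1-H(S_0)-KU).$$

Let $U$ and $T$ range from zero to the total weights of their kinds. On this rectangle, Lemma 1 gives $X(S_0)+AU-T\le\bar t$. Therefore

$$\frac{\partial\Phi}{\partial U}\le 2a\bar tA-KD_{\rm BH}<0,\qquad \frac{\partial\Phi}{\partial T}\le0. \tag{6}$$

Since $\Phi$ is convex and nonincreasing in each argument, and $U_n$ and $T_m$ are concave, $\psi$ is convex in each counter.

It remains to show that the mixed second difference of $\psi$ is nonpositive. Put $x=X(S_0)+AU_n-T_m$, $\alpha=A(U_{n+1}-U_n)$ and $v=T_{m+1}-T_m$. That difference equals

$$a\big[(x-v+\alpha)_+^2-(x-v)_+^2\big]-a\big[(x+\alpha)_+^2-x_+^2\big].$$

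It is nonpositive because $x_+^2$ is convex and $\alpha,v>0$. ∎

### 5.2 Exact Placement above the Threshold

**Theorem 1.** *Suppose that $D_{\rm BH}\ge D_K^*$ and that $K$ divides every $s_f$. Then Greedy returns an optimal solution of (P) for every $C$, however ties are broken.*

*Proof.* There are no mixed segments, so $S_0=\emptyset$. We prove two statements by induction on the number $r$ of steps:

1. The cache holds $n$ heaviest diversity segments and $m$ heaviest proximity segments, for some $n,m$ with $n+m=r$.
2. The pair $(n,m)$ minimizes $\psi$ among pairs with sum $r$.

Both hold for $r=0$. Assume them for some $r<C$.

*Statement 1.* By Lemma 3(b), the next segment of a file is at least as good an addition as any later segment of that file. The segment that Greedy picks therefore minimizes $J$ among all single additions.

A strictly heavier uncached segment of the same kind would give a strictly smaller $J$. For diversity segments, this follows from (6). For proximity segments, it holds because Greedy's choice produces a placement, at which $X\ge t_1>0$. Statement 1 thus persists, and the new delay is the smaller of $\psi(n+1,m)$ and $\psi(n,m+1)$, omitting a term that is undefined.

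*Statement 2.* Take any admissible pair with $n'+m'=r+1$. If $n'>n$, then $m'\le m$. The induction hypothesis and Lemma 4(a) give

$$\begin{aligned}\psi(n',m')&=\psi(n'-1,m')+[\psi(n',m')-\psi(n'-1,m')]\\&\ge\psi(n,m)+[\psi(n+1,m)-\psi(n,m)]=\psi(n+1,m).\end{aligned}$$

If $n'\le n$, then $m'>m$, and the same argument with Lemma 4(b) gives $\psi(n',m')\ge\psi(n,m+1)$. Hence Statement 2 persists.

At $r=C$, the cached set minimizes $J$ among all sets of size $C$, and Lemma 3 completes the proof. ∎

*Remark.* Under these assumptions, optimal placements for different cache sizes can be chosen nested. A cache can therefore be enlarged without evicting any segment.

The running time of Greedy is proportional to $C$, so it is only pseudo-polynomial. The following algorithm avoids this dependence.

**Algorithm 1** (exact placement for $D_{\rm BH}\ge D_K^*$ when $K$ divides every $s_f$).

1. Split each file into runs of consecutive segments with equal increments.
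2. Sort the runs of each kind by decreasing weight, and form prefix sums of their lengths and total weights.
3. Minimize $\psi(n,C-n)$ over admissible $n$, by bisection on the sign of its first difference.
4. Return the number of selected segments of each file.

**Theorem 2.** *Suppose that $D_{\rm BH}\ge D_K^*$. If $K$ divides every $s_f$, Algorithm 1 solves (P) in $O((FK+\log C)\log(FK))$ arithmetic operations, including comparisons and rounding. For arbitrary file sizes, (P) can be solved with at most $(F+1)^{K^2}$ times this bound, which is polynomial for fixed $K$.*

*Proof.* The functions $H_f$ and $Y_f$ are linear between the points $0,s_f/K,s_f/(K-1),\dots,s_f$. Each file therefore has fewer than $2K$ runs, which (3) yields in $O(K)$ operations. Step 2 costs $O(FK\log(FK))$, after which one evaluation of $\psi$ costs $O(\log(FK))$.

For any total $R$, put $m=R-n-1$. Then

$$\psi(n+1,m)-\psi(n,m+1)=[\psi(n+1,m)-\psi(n,m)]-[\psi(n,m+1)-\psi(n,m)].$$

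By Lemma 4, as $n$ increases, the first bracket does not decrease and the second does not increase. Thus $\psi(n,R-n)$ is convex in $n$, and bisection finds its minimum. Lemma 3 then proves the first claim.

For the second claim, consider a mixed segment $(f,i)$. Its increment divided by $w_f$ is determined by the changes in $\min(kc,s_f)$, for $1\le k\le K$, as $c$ passes from $i-1$ to $i$.

If $s_f>K^2$, then $i\ge K$ and $(K-1)i\le K(i-1)<s_f$. The changes are then $k$ for $k<K$, and $s_f\bmod K$ for $k=K$. This leaves $K-1$ possibilities. Smaller files with a mixed segment have at most $K^2-K$ distinct sizes. The mixed segments therefore form fewer than $K^2$ classes, within each of which the increments are positive multiples of one vector.

By Lemma 3(c), some minimizer of $J$ takes from each class the segments with the largest $w_f$. Enumerate the number taken from each class, in at most $(F+1)^{K^2}$ ways. For each resulting $S_0$, apply bisection with $R=C-|S_0|$ if that total is attainable. Keep the best set, and convert it to a placement by Lemma 3. ∎

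### 5.3 Hardness below the Threshold

The next result shows that the threshold cannot be lowered for any rational network.

**Theorem 3.** *Fix a network with rational parameters, $K\ge2$ and $0<D_{\rm BH}<D_K^*$. Restrict attention to libraries in which $K$ divides every file size. Then (P) is NP-hard, and there is an instance on which Greedy is suboptimal under every tie-breaking rule. If also $D_{\rm BH}\le2at_1(\bar t-t_1)$, that instance can be chosen so that Greedy has $G<0$.*

*Proof.* We reduce from the NP-complete problem Partition [15]: given positive integers $b_1,\dots,b_r$ with even sum $2b$, decide whether some subset sums to $b$.

**(1) Construction.** Put

$$\theta_0=\frac{D_{\rm BH}}{2ae_K},\qquad \theta_1=\frac{KD_{\rm BH}}{2aA}.$$

Then $\theta_0<\theta_1$, and $\theta_0<\bar t$ by hypothesis. We will choose a number $\theta$ and an index $1\le j<K$, both depending only on the network. Write $\Lambda_l=\sum_{k\le l}\pi_k(\theta)$, so that $\Lambda_K=2aA(\theta_1-\theta)$.

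For $f=1,\dots,r$, create a file of size $s_f=Kjb_f$, with a common value $w_f=w$. Add a file $0$ whose size $s_0\ge KC$ is a multiple of $K$. The popularities sum to one exactly when $w_0s_0+2Kjbw=1$. The parameters are chosen in two cases.

*Case 1: $\theta_1>t_1$.* Choose a rational $\theta$ with

$$\max(t_1,\theta_0)<\theta<\min(\bar t,\theta_1)$$

at which no $\pi_k$ vanishes. Let $j$ be the number of positive $\pi_k(\theta)$. Then $1\le j<K$, and $\gamma=\Lambda_K/\Lambda_j$ lies in $(0,1)$. For a positive multiple $\sigma$ of $K$, define $\kappa$ by

$$A\kappa+\gamma KA_j=(\theta-t_1)(\sigma+2\gamma Kj). \tag{7}$$

As $\sigma\to\infty$, the ratio $A\kappa/\sigma$ tends to $\theta-t_1$. This limit is positive and smaller than both $A/K$ and $\theta_1-t_1$. We can therefore fix $\sigma$ so that

$$\kappa>0,\qquad K(\kappa+K)\le\sigma,\qquad A(\kappa+K)\le(\theta_1-t_1)\sigma. \tag{8}$$

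Multiply all $b_f$, and hence $b$, by the denominator of $\kappa$. Then set

$$s_0=\sigma b,\quad C=(\kappa+K)b,\quad w_0=\frac1{(\sigma+2\gamma Kj)b},\quad w=\gamma w_0 .$$

*Case 2: $\theta_1\le t_1$.* Let $j$ be the number of positive $\pi_k(t_1)$. Since $\theta_0<t_1$, we have $1\le j<K$. Choose a rational $\xi\in(0,1/(2j))$ so small that $\theta=t_1+\xi A_j$ satisfies $\pi_j(\theta)>0$. Set

$$C=Kb,\quad w=\frac{\xi}{Kb},\quad s_0=K^2b\lceil1/\xi\rceil,\quad w_0=\frac{1-2j\xi}{s_0}<w .$$

Here $\pi_k(\theta)\le0$ for $k>j$. The inequality is strict if $j\ge2$, because then $\theta>t_1$.

In both cases the popularities are positive and sum to one, $s_0\ge KC$, and the construction takes polynomial time.

**(2) An upper bound.** Put $\mu=w\Lambda_j>0$. For $f\ge1$, the signs of the $\pi_k$ and the bounds $0\le p_{k,f}(c_f)\le c_f$ give $\Gamma_f^\theta(c_f)\le\mu c_f$. Every feasible placement has $c_0\le s_0/K$, so $\Gamma_0^\theta(c_0)=w_0\Lambda_Kc_0$. This equals $\mu c_0$ in Case 1, and is nonpositive in Case 2. By (5),

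$$G(\mathbf c)\le G_0:=\mu C+a(\theta-t_1)^2 .$$

Equality holds exactly when the cache is full, $X=\theta$, and $\Gamma_f^\theta(c_f)=\mu c_f$ for all $f\ge0$.

**(3) The case of equality.** Suppose $G(\mathbf c)=G_0$, and let $f\ge1$. Since $\pi_j(\theta)>0$, we have $p_{j,f}(c_f)=c_f$. We also have $p_{j+1,f}(c_f)=0$. In Case 2 with $j=1$, this follows from $X=\theta=t_1$, and otherwise it follows from $\pi_{j+1}(\theta)<0$.

If $c_f>0$, these two equations give $jc_f\le s_f$ and $jc_f\ge s_f$. Hence $c_f\in\{0,Kb_f\}$. Conversely, both values satisfy $\Gamma_f^\theta(c_f)=\mu c_f$.

Consider a full cache of this form, and let $x$ be the sum of $b_f$ over the cached files $f\ge1$. Then $c_0=C-Kx$ and

$$Y=w_0A(C-Kx)+wA_jKx .$$

In Case 1, $Y$ is strictly decreasing in $x$, and by (7) it equals $\theta-t_1$ at $x=b$. In Case 2, equality requires $c_0=0$, which means $x=b$, and then $Y=\xi A_j=\theta-t_1$. So $G_0$ is attained if and only if the Partition instance has a solution. This proves NP-hardness.

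**(4) Behavior of Greedy.** As long as only file $0$ has been cached, all candidates are diversity segments. By (4),

$$g_X(w_0)-g_X(w)=aA\,(w_0-w)\,\big[2(\theta_1-X)-A(w_0+w)\big].$$

In Case 1, $w_0>w$, and (8) gives $X+Aw_0\le t_1+Aw_0C\le\theta_1$ before each step. Both variable factors are then positive. In Case 2, both are negative, since $w_0<w$ and $X\ge t_1\ge\theta_1$.

Greedy therefore fills the cache with file $0$. It has $x=0$ and misses $G_0$ on every solvable instance, such as $b_1=b_2$ with $r=2$. Finally, Case 2 is exactly the range $D_{\rm BH}\le2at_1(\bar t-t_1)$, and there (4) is negative at every step. ∎

*Remark.* Unless P = NP, Theorems 2 and 3 show that a fixed rational network admits polynomial-time optimal placement for all libraries and cache sizes if and only if $D_{\rm BH}\ge D_K^*$.

### 5.4 Near-Optimal Placement for All Parameters

We now drop both the backhaul condition and divisibility. Write $\Gamma_f=\Gamma_f^{t_1}$. Identity (5) becomes

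$$G=\sum_f\Gamma_f(c_f)-aY^2.$$

The two terms may nearly cancel, so approximating each within a small factor is not enough. The next lemma confines the cancellation to one file.

**Lemma 5.** *Let $\mathbf c^*$ be optimal, with value $G^*$ and excess load $Y^*$. Put $y_f=Y_f(c_f^*)$, let $h$ maximize $y_f$, and put $Z=Y^*-y_h$. Then every $\Gamma_f(c_f^*)$ is nonnegative, and*

$$aY^*Z\le G^*,\qquad \sum_{f\ne h}\Gamma_f(c_f^*)\le2G^* .$$

*Proof.* Removing file $f$ from the cache cannot improve $\mathbf c^*$, so

$$\Gamma_f(c_f^*)\ge a\big[(Y^*)^2-(Y^*-y_f)^2\big]=ay_f(2Y^*-y_f)\ge0. \tag{9}$$

Summing over $f$ and using $\sum_fy_f^2\le y_hY^*$ gives

$$G^*\ge a\Big[(Y^*)^2-\sum_fy_f^2\Big]\ge aY^*Z.$$

Applying (9) to $h$ gives $\sum_{f\ne h}\Gamma_f(c_f^*)\le G^*+aZ^2\le2G^*$. ∎

**Theorem 4.** *For any rational instance of (P), with $K$ part of the input, and any $\varepsilon\in(0,1)$, a feasible placement with $G\ge(1-\varepsilon)G^*$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

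*Proof.* Put $\delta=1/\lceil5/\varepsilon\rceil$ and $\beta=1+\delta/(4F)$. Partition $[0,\infty)$ into $\{0\}$ and the intervals $[\beta^i,\beta^{i+1})$, $i\in\mathbb Z$. Call a product of two such parts a *cell*.

Clearing the input denominators gives an integer $Q\ge2$, of polynomial bit length, such that every partial sum $\sum\Gamma_f(c_f)$ or $\sum Y_f(c_f)$ is a multiple of $1/Q$ of absolute value at most $Q$. Hence only $O((F\delta^{-1}\log Q)^2)$ cells are relevant, and their endpoints have polynomial bit length. The algorithm has three stages.

1. For each file $f$ and each cell, keep the smallest $c$, if any, for which $(\Gamma_f(c),Y_f(c))$ lies in the cell. On each of the $K$ linear pieces, this amounts to solving linear inequalities in one integer variable.
2. For each $h$, start from the empty partial placement and process the other files one at a time. Extend every stored partial placement by every value kept for the current file. For each cell, retain one extension of least cache use among those whose pair $(\sum\Gamma_f,\sum Y_f)$ lies in it.
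3. Complete each final partial placement that fits in the cache with the best feasible $c_h$. On each linear piece, this maximizes a concave polynomial of degree at most two over an integer interval. Return the best placement found.

All three stages take polynomial time.

For the guarantee, take $\mathbf c^*$ and $h$ from Lemma 5. Each pair $(\Gamma_f(c_f^*),y_f)$ is nonnegative and so lies in a cell. Each of the two trimmings per file changes the sums by a factor of at most $\beta$, and does not increase cache use. By induction, after $i$ files some stored partial placement uses no more space than $\mathbf c^*$ does on those files, and matches both of its sums within a factor $\beta^{2i}$.

Since $\beta^{2F}\le e^{\delta/2}\le1+\delta$, some final partial placement leaves room for $c_h^*$ and satisfies

$$\sum_{f\ne h}\Gamma_f(c_f)\ge(1-\delta)\sum_{f\ne h}\Gamma_f(c_f^*),\qquad \sum_{f\ne h}Y_f(c_f)\le(1+\delta)Z .$$

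By Lemma 5, completing it with $c_h^*$ loses at most

$$2\delta G^*+a\big[(Y^*+\delta Z)^2-(Y^*)^2\big]\le2\delta G^*+3\delta\,aY^*Z\le5\delta G^*\le\varepsilon G^* .$$

Stage 3 does at least as well. ∎

### 5.5 Choice of Cluster Size

Let $K$ now range over $1,\dots,K_{\max}$, with $t_1<\dots<t_{K_{\max}}$ given. Let $K^-$ be the largest $K$ with $D_K^*\le D_{\rm BH}$. Let $K^+$ be the largest $K$ with $2at_1e_K<D_{\rm BH}$. Then $K^-\le K^+$.

**Corollary 1.** *Some jointly optimal choice of cluster size and placement has $K^-\le K\le K^+$. If $K^-=K^+$ and this number divides all file sizes, Greedy with this cluster size is jointly optimal. For arbitrary rational inputs, a fraction $1-\varepsilon$ of the joint optimum of $G$ is attainable in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Fix a placement and enlarge the cluster from $K-1$ to $K$. This moves the share $\Omega_K$ from the backhaul to rank $K$. If the load changes from $X$ to $X'$, the delay changes by

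$$\Omega_K\big[a(X+X')e_K-D_{\rm BH}\big].$$

By Lemma 1, $t_1\le X\le X'\le\bar t$, with $\bar t$ taken for size $K$. Both $D_K^*$ and $2at_1e_K$ increase with $K$. The change is therefore nonpositive for $K\le K^-$ and nonnegative for $K>K^+$, which proves the first claim.

The other claims follow from Theorem 1 and from applying Theorem 4 to each candidate size. For $K=1$, the objective $D_{\rm BH}\sum_fw_fc_f$ is linear, and caching in decreasing order of $w_f$, as Greedy does, is optimal. ∎

## 6 Numerical Results

Three examples in exact arithmetic illustrate the hypotheses. Take $K=2$, $a=1$ and $(t_1,t_2)=(1,2)$. Condition (1) requires $D_{\rm BH}\ge4$, whereas $D_2^*=3$. Here $Y_f(c)=w_f\min(c,s_f-c)$ and $G=D_{\rm BH}H-Y(2+Y)$.

*Failure of submodularity.* Let $D_{\rm BH}=4$, $\mathbf s=(2,2)$ and $\mathbf q=(1/2,1/2)$. Then

$$G(1,1)-G(1,0)=\tfrac{21}{16}<\tfrac{23}{16}=G(2,1)-G(2,0).$$

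Marginal gains increase although (1) holds. Greedy is nevertheless optimal by Theorem 1.

*Fast backhaul.* Let $D_{\rm BH}=1$, $\mathbf s=(2,4)$, $\mathbf q=(1/2,1/2)$ and $C=2$. Greedy returns $(0,2)$ with $G=-1/16$, while $(2,0)$ gives $G=1/2$.

*Role of divisibility.* Let $D_{\rm BH}=4$, $\mathbf s=(2,2,1,1)$, $\mathbf q=(0.5,0.21,0.145,0.145)$ and $C=3$. Greedy returns $(1,0,1,1)$ with $G=2.5975$, while $(2,1,0,0)$ gives $G=2.618975$. Divisibility therefore cannot be removed from Theorem 1. Such instances are solved exactly by the second part of Theorem 2.

## 7 Conclusions and Future Work

In the delay model of [1], the value $D_K^*$ separates the easy networks from the hard ones. At or above it, greedy placement is exactly optimal when $K$ divides the file sizes, and arbitrary file sizes can be handled in polynomial time for fixed $K$. Below it, the problem is NP-hard for every rational network with $K\ge2$ and positive backhaul delay, but the delay reduction can be approximated to any relative accuracy.

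Two questions remain open. One is whether, above the threshold, arbitrary file sizes admit an exact algorithm that is also polynomial in $K$. The other is the worst-case ratio of Greedy in the range $2at_1(\bar t-t_1)<D_{\rm BH}<D_K^*$.
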